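\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}_{d,\kappa}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\title{Gaussian Samples Are Cheaper in Bulk:\\ Sharp Query and Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

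\begin{document}
\maketitle

\begin{abstract}
How many gradient queries does it take to draw $m$ independent samples from a centered Gaussian on $\R^d$ with condition number $\kappa$? For every fixed $\kappa>1$ and all $m=o(d)$, we prove that the answer is $(1+o(1))\,c_\star(\kappa)\,m\log(d/m)$, where $c_\star(\kappa)$ is the constant in the single-sample depth threshold of \cite{Dog26}. The cost per sample therefore decreases as more samples are requested, although the error is measured in joint total variation. For linear samplers, such as unadjusted Langevin and Chebyshev iterations, it increases: their optimal cost is $(1+o(1))\,c_\star(\kappa)\,m\log(dm)$.

We also determine the number of parallel rounds at every width. With $W$ queries per round and $M=\max\{m,W\}=o(d)$, it is $(1+o(1))\,c_\star(\kappa)\,(M/W)\log(d/M)$. In particular, $W$ processors draw $W$ samples in the time they need for one, to leading order. The sampler rotates a block of Gaussian vectors according to an explicit determinantal density. The matching lower bound holds for all randomized adaptive algorithms.
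\end{abstract}

\tableofcontents

\section{Introduction}

Do $m$ independent samples cost $m$ times as much as one? The complexity of sampling is usually studied for a single output, while Monte Carlo computations consume many outputs from the same target. Recently, Dogariu \cite{Dog26} showed that a wide batch of queries shortens the time needed for one Gaussian sample. The sampler there propagates many random vectors, selects one linear combination of them, and discards the rest of their span. This raises the question of how many independent samples that span contains.

We show that, once it is wide enough, it contains almost as many samples as it has dimensions. The queries that reduce the depth then pay for themselves, and the total cost per sample falls below the cost of an isolated sample. We prove a lower bound with the same leading constant, for every number of samples and every width.

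\paragraph{Problem setting.}
For $\kappa\in(1,\infty)$, let $\cM$ be the set of symmetric $A\in\R^{d\times d}$ with $I\preceq A\preceq\kappa I$. The target is $\pi_A=\mathcal N(0,A^{-1})$ for an unknown $A\in\cM$. A first-order query to its potential at $x$ is equivalent to the product $Ax$. An algorithm outputs $Z\in\R^{d\times m}$, and it has \emph{error $\delta$} if
\begin{equation}
\TV\big(\operatorname{Law}(Z),\pi_A^{\otimes m}\big)\le\delta\qquad(\forall A\in\cM).
\end{equation}
Thus the columns must be nearly independent as well as nearly correct. Throughout,
\begin{equation}
\Lambda:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa},\qquad c_\star=c_\star(\kappa):=\frac1{4\Lambda}\le\frac{\sqrt\kappa}8 .
\end{equation}

\paragraph{Parallel oracle model.}
We use the model of \cite{Dog26}. An algorithm of \emph{depth} $T$ and \emph{width} $W$ asks $T$ successive batches of at most $W$ queries, and only queries are charged. Let $\mathsf T_\delta(m,W)$ be the least depth at which width $W$ suffices for $m$ samples with error $\delta$. Then $\mathsf Q_\delta(m):=\mathsf T_\delta(m,1)$ is the total query complexity. Since $d$ queries reveal $A$, we only consider $m,W\le d$.

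\paragraph{Optimal cost of many samples.}
Our first statement concerns total queries.

\begin{theorem}[Theorem \ref{thm:main} with $W=1$]\label{thm:total}
Fix $\kappa>1$ and $\delta\in[0.01,0.99]$. As $d/m\to\infty$,
\begin{equation}
\mathsf Q_\delta(m)=m\Big(c_\star\log\frac dm+\mathcal O_\kappa\Big(\log\log\frac dm\Big)\Big).
\end{equation}
\end{theorem}

Gaussian sampling therefore violates the direct sum principle. If $m=d^a$ with $0<a<1$, then $\mathsf Q_\delta(m)/(m\,\mathsf Q_\delta(1))\to1-a$. Independent runs of any one-sample algorithm are no better than reading $A$ once $m$ is of order $d/\log d$. By contrast, $\alpha d$ samples cost only $\mathcal O_\kappa(\alpha\log(1/\alpha)\,d)$ queries for small $\alpha$.

The saving requires a nonlinear algorithm. Call a sampler \emph{linear} if each query and each output is a linear combination of earlier responses and finitely many independent standard Gaussian vectors, with scalar coefficients fixed in advance. This includes unadjusted Langevin and Hamiltonian chains started at the mode with deterministic step sizes, their accelerated versions, and any fixed thinning of them.

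\begin{theorem}[Propositions \ref{prop:linlower} and \ref{prop:linupper}]\label{thm:linear}
Let $d\ge171$ and $\delta\in[0.01,0.99]$. The least number of queries with which a linear sampler draws $m$ samples with error $\delta$ is $m\big(c_\star\log(dm)+\mathcal O(\sqrt\kappa)\big)$.
\end{theorem}

\paragraph{A sharp tradeoff between depth, width, and the number of samples.}
The following theorem is our main result.

\begin{theorem}[Corollaries \ref{cor:lower} and \ref{cor:upper}]\label{thm:main}
There is a universal constant $C$ with the following property. Let $\kappa>1$ and $1\le m,W\le d$, and put
\begin{equation}\label{eq:ML}
M:=\max\{m,W\},\qquad L:=\log(d/M),\qquad \ell:=2+L .
\end{equation}
For every $\delta$ with $0.01\,e^{-M/\ell^2}\le\delta\le0.99$,
\begin{equation}
\Big|\,\mathsf T_\delta(m,W)-\frac MW\,c_\star L\,\Big|\le C\,\frac MW\sqrt\kappa\,\log(\kappa\ell).
\end{equation}
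\end{theorem}

\begin{remark}
The error term is of lower order as $d/M\to\infty$, both for fixed $\kappa$ and for $2\le\kappa=(d/M)^{o(1)}$. Taking $m=1$ and $W=d^{1-c/c_\star}$ recovers the depth $c\log d$ of \cite[Theorem 5.1]{Dog26}. To leading order, the same depth and width deliver $W$ samples with error $\exp(-\Omega(W/\log^2d))$.
\end{remark}

The upper bound comes from a statement that holds at each depth. Write $\eps_T:=\operatorname{sech}((2T-1)\Lambda)$.

\begin{theorem}[Proposition \ref{prop:upper}]\label{thm:width}
Let $T\ge1$, $\delta\in(0,1)$ and $s:=d\eps_T^2$. One can draw $m$ samples with error $\delta$ in $T$ rounds of width
\begin{equation}
m+\mathcal O\big(m^{3/4}s^{1/4}+s+\log(2/\delta)\big).
\end{equation}
\end{theorem}

For one sample, the construction of \cite[Proposition 5.7]{Dog26} has width $\mathcal O(1+s/\delta^2)$ at the same depth. Theorem \ref{thm:width} replaces the factor $1/\delta^2$ by an additive $\log(1/\delta)$.

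\paragraph{Open questions.}
We do not determine the second-order term in Theorem \ref{thm:total}, and our general lower bound says nothing once $\kappa$ exceeds a small power of $d/M$. We also do not bound the arithmetic needed to draw the random rotation in our sampler, although its density is explicit. Finally, for general strongly log-concave targets, \cite[Theorem 1.4]{Dog26} shows that polynomial width cannot bring the depth below order $\log d$. It would be interesting to know whether their total cost per sample nevertheless decreases with $m$.

\subsection{Related work}

\paragraph{Query complexity of one Gaussian sample.}
Chewi et al.\ \cite{CDLLN23} give an upper bound of order $\min\{d,\sqrt\kappa\log d\}$ and prove lower bounds by reduction to block Krylov methods. Zhou and Suzuki \cite{ZS26} extend the matching lower bound to nearly the whole range of $\kappa$. The closest work is \cite{Dog26}, which identifies $c_\star$ and the single-sample depth-width tradeoff. We take two ingredients from it: the sum of two squares approximation of $1/\lambda$, and the idea of correcting that approximation by a random choice of coefficients, analyzed by comparison with a planted distribution \cite[Lemmas 5.4 and 5.6]{Dog26}. What we add is a density on the unitary group that corrects almost all columns simultaneously.

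\paragraph{Polynomial and block samplers.}
Factoring a Chebyshev approximation of $1/\lambda$ over the complex numbers goes back at least to L\"uscher \cite{Lus94}. The covariance convergence rate of the optimal linear sampler is that of the Chebyshev-accelerated samplers of Fox and Parker \cite{FP17}. Chen, Huber, Lin, and Zaid \cite{CHLZ25} show that block Lanczos saves products when drawing several Gaussian vectors if the spectrum has a few large outliers. Our saving holds for every spectrum, including those with no outliers to remove.

\paragraph{Matrix-vector lower bounds.}
Using a random matrix whose unqueried part keeps its law is a technique of Simchowitz, El Alaoui, and Recht \cite{SER18} and Braverman et al.\ \cite{BHSW20}. The former also use a determinant to charge queries to many eigenvectors, obtaining bounds up to constant factors when $d$ is polynomially larger than the rank. See \cite{DEM26} for recent bounds on linear systems. Our determinant is a different one. Its degree is controlled by what systems theory calls the McMillan degree \cite{Kai80}.

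\subsection{Statement of AI usage}
This paper, including its question and its proofs, was produced by an AI system. It has not been refereed.

\section{Proof ideas and intuition}

This section is informal, and no later proof depends on it.

\paragraph{Correcting a block of samples.}
There is a complex polynomial $p$ of degree $T-1$ for which $B:=I-A\,p(A)^*p(A)$ has norm at most $\eps_T$. If $x$ is a complex Gaussian with covariance $(I-B)^{-1}$, then $p(A)x$ has covariance exactly $A^{-1}$. A linear sampler uses a standard Gaussian in place of $x$. Over $m$ samples this is invisible only when $md\eps_T^2\lesssim1$, which leads to $T\approx c_\star\log(dm)$.

Suppose instead that we propagate a $d\times N$ Gaussian block $G$. We learn $G^*BG$, and its centered version $H$ has eigenvalues of size at most about $\sqrt{Ns}$, where $s=d\eps_T^2$. Tilting a column to covariance $(I-B)^{-1}$ shifts its diagonal entry of $H$ by only about $s$. When $s\ll N$, we may hope to find the required shift inside these fluctuations by rotating the columns. This condition leads to $T\approx c_\star\log(d/N)$.

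\paragraph{Making the normalizer constant.}
Write $GU=(X,Y)$, where $U$ is unitary, $X$ has $k$ columns and $Y$ has $n=N-k$ spare columns. We draw $U$ with density proportional to
\[
\exp\big(\tr(U^*HU)_{11}\big)\,\Phi\big((U^*HU)_{22}\big).
\]
If the normalizer of this density did not depend on $H$, the law of $(X,Y)$ would factor and $X$ would have exactly the desired law. With $\Phi=1$, as in \cite{Dog26} for $k=1$, the normalizer fluctuates too much once $k$ is large. However, $\Phi$ only affects the law of the discarded columns, so we are free to choose it. A determinant of Laguerre polynomials makes the normalizer constant up to an error exponentially small in $n$, and it stays positive on the range that matters. This works even with $n=o(k)$.

\paragraph{Charging queries to samples.}
A sequential algorithm with $K$ queries can reach polynomials of degree $K$ and share them among its outputs, so we cannot treat the samples separately. We take $A$ to be an affine function of a Wigner matrix $S$ and examine $Z^\top(I-tS+t^2I)^{-1}Z$, suitably scaled, for complex $|t|<1$. For true samples, this is close to $(1-\rho t)^{-1}I_m$ with $\rho\approx e^{-\Lambda}$. For any algorithm, it is close to $P(t)^\top P(t)$, where all minors of the matrix polynomial $P$ have degree at most $K$. Both approximations have error about $\sqrt{K/d}$. For a successful algorithm,
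\[
\det\big(I_m-(1-\rho t)P(t)^\top P(t)\big)
\]
is therefore a polynomial of degree at most $m+2K$ that is of size about $(K/d)^{m/2}$ on the unit disk and equals $1$ at $t=1/\rho$. Such growth forces $2K\Lambda\gtrsim\frac m2\log(d/K)$.

\section{Setting}

\subsection{Notation and standard estimates}
We write $\|\cdot\|$ for the operator norm, $^\top$ for the transpose without conjugation, and $^*$ for the adjoint. The letter $C$ denotes universal constants that may change between occurrences. A standard complex Gaussian vector has density proportional to $e^{-|z|^2}$. A matrix is $\mathrm{GOE}(n)$ if it is $n\times n$ and real symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it.

The following facts are standard consequences of concentration and a net on the sphere; see \cite[Chapters 4--6]{Ver18}. There is a universal $C_0\ge2$ such that, for real or complex standard Gaussian matrices $\Gamma$ and fixed real symmetric $R\in\R^{d\times d}$:
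\begin{enumerate}
\item[(G1)] If both dimensions of $\Gamma$ are at most $N$, then $\|\Gamma\|\le C_0\sqrt N$, in expectation and with probability at least $1-2e^{-N}$.
\item[(G2)] If $\Gamma$ is $d\times b$ with $b\le N\le d$, then $\|\Gamma^*R\Gamma-(\tr R)I\|\le C_0\|R\|\sqrt{dN}$, in expectation and with probability at least $1-2e^{-N}$.
\item[(G3)] If $O\in\R^{d\times b}$ is a uniformly random orthonormal frame, then $\E\|O^\top RO-d^{-1}(\tr R)I\|\le C_0\|R\|\sqrt{b/d}$.
\end{enumerate}
We also use a weak consequence of eigenvalue rigidity \cite[Theorem 2.2]{EYY12}. Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$.
\begin{enumerate}
\item[(G4)] With probability tending to one as $n\to\infty$, a $\mathrm{GOE}(n)$ matrix has norm at most $2+n^{-1/2}$, and its empirical spectral measure is within $2n^{-1/2}$ of $\mu_{\rm sc}$ in $1$-Wasserstein distance.
\end{enumerate}

\subsection{Query model}

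\begin{definition}[Parallel sampler]
A sampler of depth $T$ and width $W$ first draws a seed independent of $A$. In each of $T$ rounds it chooses at most $W$ vectors $x\in\R^d$, measurably from the seed and the responses of earlier rounds, and receives the products $Ax$. Its output $Z\in\R^{d\times m}$ is a measurable function of the seed and all responses. These rules are defined on all histories and may depend on $d,m,\kappa,\delta$.
\end{definition}

We say that a sampler consists of \emph{$J$ chains of length $T$} if its queries split into $J$ sequences of $T$ queries, each query being determined by the seed and the earlier responses in its own sequence. For any $W\le J$, such a sampler can be run at width $W$ and depth
\begin{equation}\label{eq:schedule}
\lceil JT/W\rceil .
\end{equation}
Indeed, list the first queries of all chains, then the second queries in the same order, and so on. Cut the list into batches of size $W$. Successive queries of one chain are $J$ positions apart, so they fall in different batches.

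\section{Lower bounds}

We begin with an algebraic lemma, which already settles the linear case. We then use a Wigner instance to apply it to arbitrary algorithms.

\subsection{A degree bound for matrix polynomials}

A real matrix polynomial $P$ has \emph{order at most $K$} if
\begin{equation}\label{eq:order}
P(t)=P_0+tP_1(I_K-t\sN)^{-1}P_2
\end{equation}
for constant matrices $P_0,P_1,P_2$ and a nilpotent $\sN\in\R^{K\times K}$.

\begin{lemma}\label{lem:degree}
Suppose that $P$ has $m$ columns and order at most $K$, and let $\varphi$ be an affine function. Then $q(t):=\det(I_m-\varphi(t)P(t)^\top P(t))$ has degree at most $m+2\min\{K,\,m\deg P\}$.
\end{lemma}

\begin{proof}
A square submatrix of $P$ has the form \eqref{eq:order} with submatrices $P_0',P_1',P_2'$. Since $\det(I-t\sN)=1$, its determinant equals
\[
\det\begin{pmatrix}I_K-t\sN&P_2'\\-tP_1'&P_0'\end{pmatrix}.
\]
Only $K$ columns here depend on $t$. Hence every minor of $P$ has degree at most $K$, and trivially also at most $m\deg P$. By the Cauchy--Binet formula, $q=\sum_{j=0}^m(-\varphi)^j\sigma_j$, where $\sigma_j$ is the sum of the squares of the $j\times j$ minors of $P$.
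\end{proof}

\begin{proposition}[Lower bound, linear samplers]\label{prop:linlower}
If $d\ge171$, a linear sampler with error $0.99$ makes at least $m\big(c_\star\log(dm/171)-\frac12\big)$ queries.
\end{proposition}

\begin{proof}
Collect the Gaussian vectors in $G$ and the $K$ queries in $X$. Linearity means that $X=GP_1+AX\sN$ and $Z=GP_0+AXP_2$ with $\sN$ strictly upper triangular. On the instance $A=\lambda I$ with $\lambda\in[1,\kappa]$, this gives $Z=GP(\lambda)$ with $P$ as in \eqref{eq:order}.

Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $\lambda P(\lambda)^\top P(\lambda)$ and let $z_i:=(\mu_i-1)/(\mu_i+1)$. The Hellinger affinity of the output and the target is $\prod_i(1-z_i^2)^{d/4}$, and it is at least $1-\TV\ge0.01$. Thus $\sum_iz_i^2\le19/d\le1/9$. It follows that $\mu_i\le2$ and $\sum_i(\mu_i-1)^2\le171/d$. By the AM--GM inequality, the polynomial $q$ of Lemma \ref{lem:degree} with $\varphi(t)=t$ satisfies $|q|\le(171/(dm))^{m/2}$ on $[1,\kappa]$. The extremal property of Chebyshev polynomials now gives
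\[
1=q(0)\le e^{(m+2K)\Lambda}\big(171/(dm)\big)^{m/2},
\]
which rearranges to the claim.
\end{proof}

\subsection{Hard instances via Wigner matrices}\label{sec:hard}

Fix a sampler of depth $T$ and width $W$, and a parameter $\gamma\in(0,1/2]$. Set
\begin{equation}
K:=TW,\qquad\eta:=\sqrt{\frac{K+m}d},\qquad\rho:=(1-\gamma)e^{-\Lambda},\qquad\alpha:=\frac{\kappa+1}{2(1+\rho^2)}.
\end{equation}
In this subsection we assume that
\begin{equation}\label{eq:small}
\eta\le\gamma^8/C_1
\end{equation}
for a sufficiently large universal constant $C_1$. In particular $K+m\le d/2$ and $d\ge C_1^2$. The constants in the two lemmas below do not depend on $C_1$.

\paragraph{Defining the instance.}
Draw $S\sim\mathrm{GOE}(d)$ and let
\begin{equation}
A:=\alpha\,(I-\rho S+\rho^2I)=\frac{\kappa+1}2\Big(I-\frac S{\rho+\rho^{-1}}\Big).
\end{equation}
Queries to $A$ and to $S$ are equivalent. Call a symmetric matrix \emph{regular} if its norm is at most $2+\gamma^2/8$ and its empirical spectral measure is within $5\eta$ of $\mu_{\rm sc}$ in $1$-Wasserstein distance. By (G4) and \eqref{eq:small}, $S$ is regular with probability at least $1-10^{-4}$. In that case $A\in\cM$, because
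\[
\rho+\rho^{-1}\ge2\cosh(\Lambda+\gamma)\ge(2+\gamma^2)\cosh\Lambda,\qquad\cosh\Lambda=\frac{\kappa+1}{\kappa-1}.
\]

\paragraph{Defining the test.}
For $t\in\C$ let $f_t(x):=(1-tx+t^2)^{-1}$. For regular $S$ and $Z\in\R^{d\times m}$, put $\widehat Z:=\sqrt{\alpha/d}\,Z$ and
\begin{equation}
\theta(S,Z):=\sup_{|t|\le1-\gamma}\Big\|\widehat Z^\top f_t(S)\widehat Z-\frac{I_m}{1-\rho t}\Big\|.
\end{equation}

\paragraph{Properties of the hard instances.}
The first lemma says that true samples pass the test. The second describes what an algorithm can produce. They are proved in Appendices \ref{app:target} and \ref{app:structure}.

\begin{lemma}[True samples]\label{lem:target}
If $S$ is regular and $Z\sim\pi_A^{\otimes m}$, then $\E_Z\,\theta(S,Z)\le C\gamma^{-6}\eta$.
\end{lemma}

\begin{lemma}[Outputs of adaptive samplers]\label{lem:structure}
Let $Z$ be the output of the sampler. With probability at least $0.999$ over $S$ and the seed, $S$ is regular and there is a matrix polynomial $P$ of order at most $K$ and degree at most $T$ such that
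\[
\sup_{|t|\le1-\gamma}\big\|\widehat Z^\top f_t(S)\widehat Z-P(t)^\top P(t)\big\|\le C\gamma^{-8}\eta\,\|\widehat Z\|^2 .
\]
\end{lemma}

\subsection{Derivation of the lower bound}

\begin{proposition}[Parameterized lower bound]\label{prop:lower}
Suppose that a sampler of depth $T$ and width $W$ draws $m$ samples with error $0.99$. Then for every $\gamma\in(0,1/2]$,
\begin{equation}
m+2T\min\{m,W\}\ge\frac m{\Lambda+4\gamma}\,\log\Big(\frac{\gamma^8}C\sqrt{\frac d{TW+m}}\Big).
\end{equation}
\end{proposition}

\begin{proof}
We take $C\ge C_1$, so the claim is trivial unless \eqref{eq:small} holds. For regular $S$, Lemma \ref{lem:target} and Markov's inequality show that true samples satisfy $\theta\le C\gamma^{-6}\eta$ with probability at least $0.999$. The output of the sampler therefore satisfies it with probability at least $0.009$. Averaging over $S$, this event has probability more than $0.008$, so it intersects the event of Lemma \ref{lem:structure}. Fix an outcome in the intersection.

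Taking $t=0$ in the test gives $\|\widehat Z\|^2\le1+\theta\le2$. Hence
\[
\big\|I_m-(1-\rho t)P(t)^\top P(t)\big\|\le C\gamma^{-8}\eta\qquad(\forall\,|t|\le1-\gamma).
\]
Let $q(t)$ be the determinant of this matrix. By Lemma \ref{lem:degree}, its degree is at most $D:=m+2T\min\{m,W\}$. The maximum principle for $q(t)/t^D$ on $\{|t|\ge1-\gamma\}$ gives
\[
1=q(1/\rho)\le(C\gamma^{-8}\eta)^m\big(\rho(1-\gamma)\big)^{-D}\le(C\gamma^{-8}\eta)^m e^{(\Lambda+4\gamma)D}.
\]
Taking logarithms finishes the proof.
\end{proof}

\begin{corollary}[Lower bound in Theorem \ref{thm:main}]\label{cor:lower}
With the notation \eqref{eq:ML},
\[
\mathsf T_{0.99}(m,W)\ge\frac MW\big(c_\star L-C\sqrt\kappa\log(\kappa\ell)\big).
\]
\end{corollary}

\begin{proof}
We may assume that $T\le(M/W)c_\star L$, so that $TW+m\le M\sqrt\kappa\,\ell$. Choose $\gamma:=1/(\sqrt\kappa\,\ell)$. Then $4\gamma\le2\Lambda/\ell$, and the logarithm in Proposition \ref{prop:lower} is at least $L/2-C\log(\kappa\ell)$. Dividing by $m$ and using $\min\{m,W\}/m=W/M$, we obtain
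\[
1+\frac{2TW}M\ge\Big(1-\frac2\ell\Big)\frac L{2\Lambda}-\frac{C\log(\kappa\ell)}\Lambda\ge2c_\star L-C\sqrt\kappa\log(\kappa\ell).\qedhere
\]
\end{proof}

\section{Upper bounds}

\subsection{Polynomial approximation and linear samplers}

We use the following result without change.

\begin{lemma}[{\cite[Lemma 5.4(i)]{Dog26}}]\label{lem:cheb}
For each $r\ge1$ there are real polynomials $u,v$ of degree at most $r-1$ such that $|1-\lambda(u(\lambda)^2+v(\lambda)^2)|\le\eps_r$ for all $\lambda\in[1,\kappa]$.
\end{lemma}

The next sampler is that of \cite[Proposition 5.5]{Dog26}, evaluated with one chain per sample instead of two.

\begin{proposition}[Upper bound, linear samplers]\label{prop:linupper}
For $\delta\in(0,1/4]$, a linear sampler with $m$ chains of length $r:=\lceil c_\star\log(dm/\delta^2)\rceil$ draws $m$ samples with error $\delta$.
\end{proposition}

\begin{proof}
Take $u=\sum_ju_j\lambda^j$ and $v=\sum_jv_j\lambda^j$ of degree at most $r$ from Lemma \ref{lem:cheb}. Their error is $\eps_{r+1}\le2e^{-2r\Lambda}\le2\delta/\sqrt{dm}\le1/2$. For independent standard Gaussians $g,h$, Horner's rule evaluates
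\[
u(A)g+v(A)h=\sum_{j=0}^rA^j(u_jg+v_jh)
\]
with $r$ queries. Since $\mu-1-\log\mu\le(\mu-1)^2$ for $\mu\ge1/2$, the relative entropy of $m$ independent copies with respect to $\pi_A^{\otimes m}$ is at most $md\eps_{r+1}^2/2\le2\delta^2$. Pinsker's inequality gives the claim.
\end{proof}

\subsection{Correction by a random rotation}

Fix integers $k,n\ge1$ and let $N:=k+n$. For a Hermitian $n\times n$ matrix $H'$, define
\begin{equation}\label{eq:Phi}
\Psi(H'):=\det\Big[\int_0^\infty x^{a+b}\det(xI_n-H')\,e^{-x}\,dx\Big]_{a,b=0}^{k-1},\qquad\Phi(H'):=\frac{\Psi(H')}{\Psi(0)} .
\end{equation}
For a Hermitian $N\times N$ matrix $H$ with diagonal blocks $H_{11}$ and $H_{22}$ of sizes $k$ and $n$, define
\begin{equation}
w(H):=e^{\tr H_{11}}\,\Phi(H_{22}),\qquad\cZ(H):=\int w(U^*HU)\,dU,
\end{equation}
where $dU$ is the Haar probability measure on the unitary group $\mathrm U(N)$. The next lemma is the key to the upper bound. It is proved in Appendix \ref{app:weight}.

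\begin{lemma}[A weight with nearly constant normalizer]\label{lem:weight}
Let $r_0:=n^2/(100N)$.
\begin{enumerate}
\item[(i)] If $\|H'\|\le r_0$, then $\Psi(H')>0$, and hence $\Phi(H')>0$.
\item[(ii)] If $\|H\|\le r_0$, then $|\cZ(H)-1|\le2^{1-n}$.
\end{enumerate}
\end{lemma}

We use this weight as follows. Let $B\in\R^{d\times d}$ be symmetric.
\begin{enumerate}
\item Draw independent standard complex Gaussians $G\in\C^{d\times N}$ and $g\in\C^d$. Form $H:=G^*BG-(g^*Bg)I_N$.
\item If $\|H\|\le r_0/2$ and $\|G\|\le C_0\sqrt d$, draw $U\in\mathrm U(N)$ with density $w(U^*HU)/\cZ(H)$. Otherwise set $U=I$.
\item Let $X$ consist of the first $k$ columns of $GU$.
\end{enumerate}
The vector $g$ serves only to estimate $\tr B$ independently of $G$.

\begin{lemma}[Simultaneous correction]\label{lem:correct}
There is a universal $C_2\ge1$ such that the following holds. Suppose that $\|B\|\le\eps\le1/2$, $N\le d$, and $n^4\ge C_2N^3s$, where $s:=d\eps^2$. Then the law of $X$ is within total variation distance $2^{5-n}$ of the law of $(I-B)^{-1/2}\Gamma$, where $\Gamma\in\C^{d\times k}$ is standard complex Gaussian.
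\end{lemma}

The proof is in Appendix \ref{app:correct}.

\subsection{Derivation of the upper bound}

\begin{proposition}[Parameterized upper bound]\label{prop:upper}
Let $m,T\ge1$, $\delta\in(0,1)$ and $s:=d\eps_T^2$. There is a sampler that draws $m$ samples with error $\delta$ and consists of $J$ chains of length $T$, where
\[
m\le J\le m+C\big(m^{3/4}s^{1/4}+s+\log(2/\delta)\big).
\]
\end{proposition}

\begin{proof}
Choose
\[
k:=\lceil m/2\rceil,\qquad n:=\big\lceil8C_2(m^{3/4}s^{1/4}+s)+\log_2(32/\delta)\big\rceil,\qquad J:=2(N+1).
\]
If $N>d$, the first queries of the chains suffice to read $A$, and we sample exactly. So assume $N\le d$. Then $s\le d/8$, which gives $\eps_T\le1/2$. Moreover,
\[
C_2N^3s\le4C_2k^3s+4C_2n^3s\le n^4 .
\]

Take $u,v$ from Lemma \ref{lem:cheb} with $r=T$, and put $p:=u+iv$ and $B:=I-A\,p(A)^*p(A)$. Then $B$ is real symmetric with $\|B\|\le\eps_T$. Using one chain for the real part and one for the imaginary part of each column, compute $A^jG$ and $A^jg$ for $j\le T$. Since $\deg p\le T-1$, these determine $p(A)G$ and
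\[
G^*BG=G^*G-(p(A)G)^*(Ap(A)G),
\]
and likewise $g^*Bg$. We can therefore draw $U$ and form $p(A)X$, the first $k$ columns of $(p(A)G)U$, with no further queries.

By Lemma \ref{lem:correct}, $p(A)X$ is within distance $\delta$ of a matrix with independent circular complex Gaussian columns of covariance
\[
p(A)(I-B)^{-1}p(A)^*=A^{-1}.
\]
This covariance is real. The real and imaginary parts of such columns, multiplied by $\sqrt2$, are therefore $2k\ge m$ independent samples from $\pi_A$.
\end{proof}

\begin{corollary}[Upper bound in Theorem \ref{thm:main}]\label{cor:upper}
With the notation \eqref{eq:ML} and $\delta:=0.01\,e^{-M/\ell^2}$,
\[
\mathsf T_\delta(m,W)\le\frac MW\big(c_\star L+C\sqrt\kappa\log\ell\big).
\]
\end{corollary}

\begin{proof}
We draw $M$ samples and keep $m$ of them. If $M<\ell^2$, then $\delta\ge0.01/e$ and $dM\le e^L\ell^4$. Proposition \ref{prop:linupper} gives $M$ chains of length at most $c_\star L+C\sqrt\kappa\log\ell$.

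If $M\ge\ell^2$, apply Proposition \ref{prop:upper} with $T:=\lceil c_\star\log(4d\ell^4/M)+\frac12\rceil$. Then
\[
s\le4d\,e^{-(T-1/2)/c_\star}\le M/\ell^4,\qquad\log(2/\delta)\le4M/\ell .
\]
We obtain between $M$ and $M(1+C/\ell)$ chains of length $T\le c_\star L+C\sqrt\kappa\log\ell$.

In both cases the claim follows from \eqref{eq:schedule}, since $W\le M$ and $c_\star L/\ell\le\sqrt\kappa$.
\end{proof}

\appendix

\section{Proofs for the lower bound}

We keep the notation and assumptions of Section \ref{sec:hard}, and first record three facts. If $x=2\cos\phi$, then $1-tx+t^2=(1-te^{i\phi})(1-te^{-i\phi})$ has modulus at least $(1-|t|)^2$. Consequently, for real $x$,
\begin{equation}\label{eq:fbounds}
|f_t(x)|\le8\gamma^{-2},\qquad|f_t'(x)|\le64\gamma^{-4}\qquad(|t|\le1-\gamma/2,\ |x|\le2+\gamma^2/8).
\end{equation}
Next, $f_t(x)=\sum_{j\ge0}t^jU_j(x/2)$ on $[-2,2]$, where the Chebyshev polynomials $U_j(x/2)$ are orthonormal for $\mu_{\rm sc}$. Hence
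\begin{equation}\label{eq:fint}
\int f_t\,d\mu_{\rm sc}=1,\qquad\int f_tf_\rho\,d\mu_{\rm sc}=\frac1{1-\rho t}\qquad(|t|<1).
\end{equation}
Finally, if $h$ is a random matrix function analytic on $\{|t|\le1-\gamma/2\}$, then Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
\E\sup_{|t|\le1-\gamma}\|h(t)\|\le\frac2\gamma\sup_{|t|=1-\gamma/2}\E\|h(t)\|.
\end{equation}
When we apply (G2) or (G3) to a complex function of a symmetric matrix, we treat its real and imaginary parts separately.

\subsection{Proof of Lemma \ref{lem:target}: true samples pass the test}\label{app:target}

\begin{proof}
Since $A^{-1}=\alpha^{-1}f_\rho(S)$, we may write $\widehat Z=d^{-1/2}f_\rho(S)^{1/2}\Gamma$ with $\Gamma\in\R^{d\times m}$ standard Gaussian. Then
\[
\widehat Z^\top f_t(S)\widehat Z=d^{-1}\,\Gamma^\top(f_tf_\rho)(S)\,\Gamma .
\]
By \eqref{eq:fbounds}, $f_tf_\rho$ is bounded by $C\gamma^{-4}$ and is $C\gamma^{-6}$-Lipschitz on $\{|x|\le2+\gamma^2/8\}$. By (G2) and \eqref{eq:cauchy}, the supremum over $|t|\le1-\gamma$ of the distance from the matrix above to $d^{-1}\tr(f_tf_\rho)(S)\,I_m$ has expectation at most $C\gamma^{-5}\eta$. By regularity and \eqref{eq:fint}, the scalar $d^{-1}\tr(f_tf_\rho)(S)$ is within $C\gamma^{-6}\eta$ of $(1-\rho t)^{-1}$.
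\end{proof}

\subsection{Proof of Lemma \ref{lem:structure}: factoring the resolvent}\label{app:structure}

\begin{proof}
\textbf{Step 1: the revealed part of $S$.}
By Gram--Schmidt and padding, we may assume that round $j$ queries $S$ on the columns of $V_j\in\R^{d\times W}$, where $V:=(V_1,\dots,V_T)$ has orthonormal columns. Let $\Pi_j$ be the projection onto the orthogonal complement of the columns of $V_1,\dots,V_j$, with $\Pi_0=I$ and $\Pi:=\Pi_T$. Define
\[
D_j:=V_j^\top SV_j,\qquad\Xi_j:=\Pi_jSV_j,\qquad\Xi:=(\Xi_1,\dots,\Xi_T).
\]
Then
\begin{equation}\label{eq:decomp}
S=F+F^\top+D+S',\qquad F:=\Xi V^\top,\quad D:=\sum_jV_jD_jV_j^\top,\quad S':=\Pi S\Pi .
\end{equation}

We claim that, given the seed and the first $j$ rounds, $\Pi_jS\Pi_j$ is a GOE matrix on the range of $\Pi_j$, scaled to have off-diagonal variance $1/d$. Suppose this holds for $j-1$. The frame $V_j$ is determined by the past. By orthogonal invariance, $D_j$, $\Xi_j$ and $\Pi_jS\Pi_j$ are conditionally distributed as three independent blocks of that GOE matrix. The response is
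\[
SV_j=(I-\Pi_{j-1})SV_j+V_jD_j+\Xi_j .
\]
Its first term is already known, because $S$ is symmetric. So round $j$ reveals exactly $D_j$ and $\Xi_j$, and the claim follows by induction.

\textbf{Step 2: $\Xi$ is almost an isometry.}
Let $E\in\R^{K\times K}$ be block upper triangular, where the $W\times W$ blocks $E_{ij}$ with $i\le j$ have fresh independent $\mathcal N(0,1/d)$ entries. Given the past, including the earlier block columns of $E$, the matrix $\Xi_j+\sum_{i\le j}V_iE_{ij}$ has independent $\mathcal N(0,1/d)$ entries. Hence so does $\Gamma:=\Xi+VE$.

The matrices $E$ and $\operatorname{diag}(D_1,\dots,D_T)$ are distributed as conditional expectations of a full $K\times K$ Gaussian matrix and of a full symmetric one, with entry variances at most $2/d$. By Jensen's inequality and (G1), their expected norms are at most $C\eta$. By (G2), $\E\|\Gamma^\top\Gamma-I\|\le C\eta$. Since $\Xi=\Gamma-VE$, Markov's inequality shows that with probability at least $1-10^{-4}$,
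\begin{equation}\label{eq:iso}
\|D\|\le C\eta,\qquad\|\Xi^\top\Xi-I_K\|\le C\eta .
\end{equation}
On this event, \eqref{eq:small} gives $\|F\|\le1+\gamma/2$. Therefore $\|(I-tF)^{-1}\|\le2/\gamma$ for $|t|\le1-\gamma$.

\textbf{Step 3: the unrevealed part of $S$.}
Let $\mathcal E$ be the span of the columns of $V$, $\Xi$ and $Z$. It is determined by the seed and the responses, and $\dim\Pi\mathcal E\le K+m$. Put
\[
\Delta(t):=\Pi f_t(S')\Pi-\Pi .
\]
Condition on the seed and all responses. On the range of $\Pi$, the matrix $S'$ is distributed as $\sqrt{1-K/d}$ times a $\mathrm{GOE}(d-K)$ matrix. By (G4), this restriction is regular with probability at least $1-10^{-4}$. Its eigenvectors are uniformly distributed and independent of its eigenvalues.

For regular eigenvalues, \eqref{eq:fbounds} and \eqref{eq:fint} show that the normalized trace of $f_t(S')$ on the range of $\Pi$ is within $C\gamma^{-4}\eta$ of $1$. By (G3) and \eqref{eq:cauchy}, the compression of $f_t(S')$ to $\Pi\mathcal E$ differs from that scalar by at most $C\gamma^{-3}\eta$, in expected supremum norm over $|t|\le1-\gamma$. So, outside a further event of probability $10^{-4}$,
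\begin{equation}\label{eq:weak}
\|Y_1^\top\Delta(t)Y_2\|\le C\gamma^{-4}\eta\,\|Y_1\|\|Y_2\|\qquad(\forall\,|t|\le1-\gamma)
\end{equation}
for all matrices $Y_1,Y_2$ with columns in the complex span of $\mathcal E$. Regularity also gives $\|I+\Delta(t)\|\le8\gamma^{-2}$.

These events, together with \eqref{eq:iso} and the regularity of $S$, hold with probability at least $0.999$. The rest of the argument is deterministic.

\textbf{Step 4: the factorization.}
Fix $|t|\le1-\gamma$. By \eqref{eq:decomp} and $F^\top F=V\Xi^\top\Xi V^\top$, we have $I-tS+t^2I=R_0+R_1+R_2$, where
\[
R_0:=(I-tF^\top)(I-tF),\qquad R_1:=t^2\Pi-tS',\qquad R_2:=-tD+t^2V(I_K-\Xi^\top\Xi)V^\top .
\]
By \eqref{eq:iso}, $\|R_2\|\le C\eta$. The identity $(\Pi+R_1)(\Pi+\Delta)=\Pi$ gives $R_1(I+\Delta)=-\Delta$. Since $F\Pi=0$, we also have $R_0\Delta=\Delta-tF^\top\Delta$. Hence
\[
(I-tS+t^2I)(I+\Delta)=R_0-tF^\top\Delta+R_2(I+\Delta).
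\]
Let $Y:=R_0^{-1}\widehat Z$, so that $\|Y\|\le4\gamma^{-2}\|\widehat Z\|$. Multiplying by $\widehat Z^\top f_t(S)$ on the left and by $Y$ on the right, we find
\[
\widehat Z^\top f_t(S)\widehat Z-\widehat Z^\top Y=\widehat Z^\top\Delta Y+t\,\widehat Z^\top f_t(S)\,F^\top\Delta Y-\widehat Z^\top f_t(S)R_2(I+\Delta)Y .
\]
The columns of $\widehat Z$, $F$ and $Y$ lie in the complex span of $\mathcal E$. By \eqref{eq:weak} and \eqref{eq:fbounds}, the three terms on the right have norms at most $C\eta\|\widehat Z\|^2$ times $\gamma^{-6}$, $\gamma^{-8}$ and $\gamma^{-6}$, respectively.

Finally, $\widehat Z^\top Y=P(t)^\top P(t)$, where
\[
P(t):=(I-tF^\top)^{-1}\widehat Z=\widehat Z+tV(I_K-t\,\Xi^\top V)^{-1}\Xi^\top\widehat Z .
\]
Since $\Xi_j^\top V_i=0$ for $i\le j$, the matrix $\Xi^\top V$ is strictly block upper triangular with $T$ block rows. Its $T$-th power vanishes. Thus $P$ has order at most $K$ and degree at most $T$.
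\end{proof}

\section{Proofs for the upper bound}

\subsection{Proof of Lemma \ref{lem:weight}: positivity and the normalizer}\label{app:weight}

Write $r:=r_0$ and $\beta:=rN/n^2=1/100$.

\begin{proof}[Proof of (i)]
Let $\chi$ be the characteristic polynomial of $H'$. It suffices to show that $\int_0^\infty q^2\chi\,e^{-x}dx>0$ for every nonzero real polynomial $q$ of degree less than $k$, since the matrix in \eqref{eq:Phi} is then positive definite. Normalize $q$ so that
\[
\int_0^\infty q(r+y)^2y^ne^{-y}\,dy=1 .
\]
We have $\chi(x)\ge(x-r)^n$ for $x\ge r$, so the integral over $[r,\infty)$ is at least $e^{-r}$.

The Laguerre polynomials $L_j^{(n)}(y)=\sum_{i\le j}\binom{n+j}{j-i}(-y)^i/i!$ are orthogonal for $y^ne^{-y}dy$, with squared norms $(n+j)!/j!$; see \cite[Section 5.1]{Sze75}. For $j<k$ we have $\binom{n+j}{j-i}\le\binom{n+j}j(k/n)^i$. Hence $|L_j^{(n)}(y)|\le\binom{n+j}je^{kr/n}$ when $|y|\le r$. Expanding $q(r+\cdot)$ in this basis and applying Cauchy--Schwarz gives
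\[
q(x)^2\le\frac{e^{2kr/n}}{n!}\sum_{j<k}\binom{n+j}j=\frac{e^{2kr/n}}{n!}\binom N{n+1}\qquad(\forall x\in[0,r]).
\]
Also $|\chi|\le(2r)^n$ on $[0,r]$. The absolute value of the integral over $[0,r]$, divided by $e^{-r}$, is therefore at most
\[
e^{r+2kr/n}\,\frac{r(2r)^nN^{n+1}}{n!\,(n+1)!}\le\beta n\,\big(2\beta e^{2+2\beta}\big)^n<1 .
\]
Here we used $n!\ge(n/e)^n$, $r+2kr/n\le2\beta n$, and $2\beta e^{2+2\beta}<0.16$.
\end{proof}

\begin{proof}[Proof of (ii)]
By continuity we may assume that $H$ has distinct eigenvalues. For a Hermitian matrix $R$ with eigenvalues $x_1<\dots<x_j$, write
\[
\langle g_1,\dots,g_j\rangle(R):=\frac{\det[g_a(x_b)]_{a,b=1}^j}{\mathcal V(x)},\qquad\mathcal V(x):=\prod_{a<b}(x_b-x_a).
\]
Let $\sD:=\frac d{dx}-1$. The symbol $\propto$ denotes equality up to a nonzero factor depending only on $k$ and $n$.

\textbf{Step 1: a second formula for $\Phi$.}
We claim that
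\begin{equation}\label{eq:christoffel}
\Phi\propto\langle\sD^kx^k,\dots,\sD^kx^{N-1}\rangle .
\end{equation}
This is a form of Christoffel's formula \cite[Section 2.5]{Sze75}, and we include the short proof. For $k\le i<N$, the polynomial $\phi_i:=\sD^kx^i=e^x(d/dx)^k(e^{-x}x^i)$ has degree $i$. Integrating by parts $k$ times shows that $\int_0^\infty x^a\phi_i\,e^{-x}dx=0$ for $a<k$.

Let $H'$ have distinct eigenvalues $y_1,\dots,y_n$ and characteristic polynomial $\chi$. On polynomials of degree less than $N$, consider the linear map
\[
q\longmapsto\Big(\Big(\int_0^\infty x^aq\,e^{-x}dx\Big)_{a<k},\ \big(q(y_b)\big)_{b\le n}\Big)\in\R^N .
\]
In the basis $1,\dots,x^{k-1},\phi_k,\dots,\phi_{N-1}$, its matrix is block triangular with determinant $\propto\det[\phi_i(y_b)]$. In the basis $\chi,\dots,x^{k-1}\chi,1,\dots,x^{n-1}$, it is block triangular with determinant $\Psi(H')\mathcal V(y)$. Each basis has one polynomial of each degree, with leading coefficient $\pm1$. The two determinants therefore agree up to sign, which proves \eqref{eq:christoffel}.

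\textbf{Step 2: computing $\cZ$.}
Let $R$ be as above and $U$ be Haar distributed on $\mathrm U(j)$. Let $\xi$ be the first diagonal entry of $U^*RU$, and let $R'$ be obtained by deleting its first row and column. The eigenvalues $y$ of $R'$ have density $(j-1)!\,\mathcal V(y)/\mathcal V(x)$ on $\{x_b<y_b<x_{b+1}\ \forall b\}$; see \cite[Section 4]{Bar01}. Also $\xi=\sum_bx_b-\sum_by_b$. Since $e^{-y}\sD g(y)=(e^{-y}g(y))'$, integrating each column of the determinant gives
\begin{align}
\E\big[e^\xi\langle\sD g_1,\dots,\sD g_{j-1}\rangle(R')\big]
&=\frac{(j-1)!\,e^{\sum_bx_b}}{\mathcal V(x)}\det\big[e^{-x_{b+1}}g_a(x_{b+1})-e^{-x_b}g_a(x_b)\big]\notag\\
&=(j-1)!\,\langle e^x,g_1,\dots,g_{j-1}\rangle(R).\label{eq:step}
\end{align}
The law of $U^*HU$ is unchanged by unitary conjugation of its last $j$ coordinates, and such a conjugation fixes the first $N-j$ diagonal entries. We may therefore apply \eqref{eq:step} to its trailing blocks of sizes $j=n+1,\dots,N$ in turn, starting from \eqref{eq:christoffel}. Using $x^ae^x=\sD(x^{a+1}e^x)/(a+1)$ at each stage, we arrive at
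\begin{equation}\label{eq:Zdet}
\cZ(H)\propto\langle e^x,xe^x,\dots,x^{k-1}e^x,\,x^k,\dots,x^{N-1}\rangle(H).
\end{equation}

\textbf{Step 3: estimating the determinant.}
Row operations replace $x^ae^x$ in \eqref{eq:Zdet}, for $0\le a<k$, by
\[
x^ae^x\sum_{j<k-a}\frac{(-x)^j}{j!}=x^a+\sum_{l\ge k}c_{al}x^l,\qquad|c_{al}|\le\frac{2^{l-a}}{(l-a)!}.
\]
The last $n$ rows remove the terms with $k\le l<N$. For $l\ge N$, the function $x^l$ agrees on the spectrum of $H$ with its remainder $\sum_{b<N}\varrho_{lb}x^b$ modulo the characteristic polynomial of $H$. Hence
\begin{equation}\label{eq:ZE}
\cZ(H)\propto\det(I_k+E),\qquad E_{ab}:=\sum_{l\ge N}c_{al}\varrho_{lb}\qquad(0\le a,b<k).
\end{equation}

Let $e_i$ and $h_j$ be the elementary and complete symmetric polynomials of the eigenvalues of $H$. The characteristic polynomial is $\sum_i(-1)^ie_ix^{N-i}$, and the quotient of $x^l$ by it is $\sum_{j\le l-N}h_jx^{l-N-j}$. So for any $0<t<1/r$,
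\[
|\varrho_{lb}|\le\sum_{i+j=l-b}|e_i||h_j|\le t^{\,b-l}\Big(\frac{1+rt}{1-rt}\Big)^N .
\]
Choose $t:=16/n$. Then $rt=0.16\,n/N\le0.16$, and the last factor is at most $e^{2.1Nrt}\le1.4^n$. Since $N-a>n$,
\[
t^{\,a-b}|E_{ab}|\le1.4^n\sum_{j\ge N-a}\frac{(n/8)^j}{j!}\le1.4^n\sum_{j\ge N-a}0.34^j=:\omega_a .
\]
Summing the geometric series gives $\omega:=\sum_a\omega_a\le1.4^n\,0.34^{n+1}/0.66^2\le2^{-n}$.

The matrix $(t^{a-b}E_{ab})$ is diagonally similar to $E$. The principal minor of $E$ indexed by a set $\mathcal S$ is therefore at most $|\mathcal S|!\prod_{a\in\mathcal S}\omega_a$ in absolute value. It follows that
\[
|\det(I_k+E)-1|\le\sum_{j\ge1}\omega^j\le2^{1-n}.
\]
It remains to identify the constant in \eqref{eq:ZE}. As $H\to0$, each $\varrho_{lb}$ tends to $0$, so $E\to0$ by dominated convergence. Since $\cZ(0)=1$, the constant is $1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:correct}: comparison with a planted measure}\label{app:correct}

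\begin{proof}
We may assume $n>5$. Put $r:=r_0/2$. The hypothesis gives $s\le N$ and $r\ge\sqrt{C_2Ns}/200$. We choose $C_2$ so large that
\[
r\ge4C_0^2\sqrt{Ns}.
\]
By (G2), $\tau:=g^*Bg$ satisfies $|\tau-\tr B|\le C_0\sqrt{Ns}$ outside an event of probability $2e^{-N}$. Fix such a value of $\tau$, and let $\mu$ be the conditional law of $(G,U)$. By (G1) and (G2), the event
\[
\mathcal G:=\{\|H\|\le r,\ \|G\|\le C_0\sqrt d\}
\]
satisfies $\mu(\mathcal G^c)\le4e^{-N}$.

\textbf{The planted measure.}
Write $GU=(X,Y)$. Let $\nu$ be the measure on pairs $(G,U)$ whose density with respect to the product of Gaussian and Haar measure is
\begin{equation}\label{eq:planted}
e^{\tr(X^*BX-\tau I_k)}\cdot\Phi(Y^*BY-\tau I_n)\,\mathbf 1\big\{\|Y^*BY-\tau I_n\|\le r,\ \|Y\|\le C_0\sqrt d\big\}.
\end{equation}
This is $w(U^*HU)$ times an indicator. It is nonnegative by Lemma \ref{lem:weight}(i), and it is integrable because $\|B\|<1$. On $\mathcal G$ the indicator equals $1$, so
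\begin{equation}\label{eq:ongood}
d\nu=\cZ(H)\,d\mu\qquad\text{on }\mathcal G .
\end{equation}
In particular the total mass $|\nu|$ is positive. Let $\bar\nu:=\nu/|\nu|$.

Under the product measure, $GU$ is a standard Gaussian matrix, and \eqref{eq:planted} is a function of $X$ times a function of $Y$. Under $\bar\nu$, therefore, $X=(I-B)^{-1/2}\Gamma$ with $\Gamma$ standard Gaussian and independent of $Y$. It remains to bound $\TV(\mu,\bar\nu)$.

\textbf{The planted measure rarely leaves the range of Lemma \ref{lem:weight}.}
The blocks of $U^*HU$ are $X^*BX-\tau I$, $X^*BY$ with its adjoint, and $Y^*BY-\tau I$. Under $\bar\nu$, the last block has norm at most $r$.

For the first block, $X^*BX=\Gamma^*B(I-B)^{-1}\Gamma$. The middle matrix has norm at most $2\eps$, and its trace differs from $\tr B$ by $\tr B^2(I-B)^{-1}\le2s\le2\sqrt{Ns}$. By (G2), with probability at least $1-2e^{-N}$,
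\[
\|X^*BX-\tau I\|\le(3C_0+2)\sqrt{Ns}\le r .
\]
For the mixed block, $X^*BY=\Gamma^*(I-B)^{-1/2}BY$. The matrix $(I-B)^{-1/2}BY$ is independent of $\Gamma$, has $n$ columns, and has norm at most $C_0\sqrt{2s}$. Projecting $\Gamma$ onto its range and applying (G1) gives $\|X^*BY\|\le C_0^2\sqrt{2Ns}\le r$ with probability at least $1-2e^{-N}$. Together these bounds show that
\begin{equation}\label{eq:tail}
\nu(\|H\|>r_0)\le4e^{-N}|\nu| .
\end{equation}

\textbf{Comparison.}
When $\|H\|\le r_0$, the weight $w(U^*HU)$ is positive for every $U$. Dropping the indicator shows that the $G$-marginal of $\nu$ has density at most $\cZ(H)\le2$ there. With \eqref{eq:tail}, this gives $|\nu|\le2+4e^{-N}|\nu|$, so $|\nu|\le3$. It also gives
\[
\nu(\mathcal G^c)\le2\mu(\mathcal G^c)+12e^{-N}\le20e^{-N}.
\]
By \eqref{eq:ongood} and Lemma \ref{lem:weight}(ii), the total mass of $|\mu-\nu|$ satisfies
\[
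\|\mu-\nu\|_1\le2^{1-n}+\mu(\mathcal G^c)+\nu(\mathcal G^c)\le26\cdot2^{-n}.
\]
Since $\|\nu-\bar\nu\|_1=\big||\nu|-1\big|\le\|\mu-\nu\|_1$, we get $\TV(\mu,\bar\nu)\le26\cdot2^{-n}$. Adding the probability $2e^{-N}$ of a bad value of $\tau$ leaves the error below $2^{5-n}$.
\end{proof}

\end{document}
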